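# Number of filters needed for testing a maximally entangled state in the Poisson distribution framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing of a maximally entangled state of two $d$-level systems ($d\ge 3$) is studied when the data are Poisson counts behind $m$ product filters fixed in advance. The flux is assumed to be known and the dark count negligible. With anti-coincidence filters, the optimal time for excluding an infidelity $\epsilon\le 1/2$ is shown to be of order $d^2/\epsilon$ for $m=4$ and $1/\epsilon$ for $m\ge5$, whereas no time suffices for $m\le3$. The main step is an inequality for four arbitrary subspaces of $\mathbb C^d$: some nonzero traceless matrix preserves all of them up to the relative Hilbert–Schmidt error $\sin(\pi/2d)$. When all product filters are allowed, including partially transmitting ones, the optimal time is of order $1/\epsilon^2$ for three filters, $d^2/\epsilon$ for four filters provided that $\epsilon\le d^{-3}$, and $1/\epsilon$ for five or more.

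## I. Introduction

A source of entangled photons is often checked by placing one filter in each arm and counting the pairs that pass both. A blocked pair then looks the same as a pair that was never generated. Hayashi, Tomita, and Matsumoto [1] formulated the test of a two-qubit maximally entangled state from such Poisson counts, and their designs were demonstrated in [2]. They found that, at high fidelity, time is best spent on anti-coincidence filters, which the target state never passes. They used six of them, so that the total count would not depend on the direction of the error.

In this framework every filter is a separate run of the apparatus. It is therefore natural to ask how many filters are needed for two $d$-level systems, and how much time is lost by using few. Exact independence of the direction needs at least $d^2$ filters, because the projection onto the complement of the target has operator Schmidt rank $d^2$. A test, however, only needs every direction of error to produce enough counts.

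Related questions have been treated in the POVM framework, where the cost of a test is governed by a spectral gap [3, 4]. Two measurement settings suffice for any bipartite pure state [5], but the number of their outcomes grows with $d$. Ran [6] considered the number of settings with a given number of outcomes, and Morelli et al. [7] counted the projections used for detecting the Schmidt number. Aharonov et al. [8] used quantum expanders to test a maximally entangled state with resources independent of $d$.

Whether a test by anti-coincidence filters exists at all is a classical question of linear algebra. Each such filter corresponds to a subspace of $\mathbb C^d$, and a test exists exactly when the system of subspaces is *transitive*, that is, preserved only by scalar matrices. For $d\ge3$ there is no transitive triple, and Brenner [9] listed the transitive quadruples; see also [10, 11]. Quadruples of projections with a scalar sum [12] were applied to self-testing by Mančinska et al. [13] and Volčič [14]. Thus four is known to be the smallest possible number. The classification is up to invertible linear maps, which change the counting rates, so it does not tell how fast the best quadruple is. The difference between four subspaces (tame) and five (wild) has also been expressed through amenability and expansion [15–17], but in terms of dimensions of subrepresentations rather than norms.

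In this paper we determine the order of the optimal time for $d\ge3$. We assume a known flux $\lambda$ and no dark count, and we require the test to accept the exact target and to exclude the infidelity $\epsilon\le1/2$, with fixed error probabilities. Four anti-coincidence filters need a time of order $d^2/(\lambda\epsilon)$, whatever their ranks and directions and however adaptively the time is allocated. An explicit design is optimal within the factor $\pi^2/3$. A fifth filter removes the dependence on $d$ altogether.

We also treat arbitrary product filters. The result for five filters is unchanged, and the result for four holds when $\epsilon\le d^{-3}$. For three filters, with partial transmission allowed, the optimal time is of order $1/(\lambda\epsilon^2)$, uniformly in $d$.

The paper is organized as follows. Section II defines the testing scheme, and Section III states the limitation of four filters. Sections IV–VI give designs with four, five, and three filters. Section VII compares the measurement times. The appendices contain the proofs.

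## II. Testing scheme with $m$ filters

### A. Formulation

For a $d\times d$ matrix $X$, put $|X\rangle\!\rangle:=\sum_{j,k}X_{jk}|j\rangle|k\rangle$. Then $(A\otimes B^T)|X\rangle\!\rangle=|AXB\rangle\!\rangle$. We write $\langle X,Y\rangle=\operatorname{Tr}X^*Y$, and $\|X\|$ denotes the Hilbert–Schmidt norm. The target state is $|\Phi\rangle=|I\rangle\!\rangle/\sqrt d$, with density matrix $\Phi$. The vectors orthogonal to it correspond to the space $\mathcal T$ of traceless matrices. We assume $d\ge3$ throughout.

A *product filter* is an operator $E=A\otimes B^T$ with $0\le A,B\le I$. The filters of [1] are those in which $A$ and $B$ are projections. If the true state is $\sigma$ and $E$ is used for the time $t$, the count obeys the Poisson distribution with mean $\lambda t\operatorname{Tr}E\sigma$. Here $\lambda$ is known and the dark count is neglected. With the fidelity $F=\langle\Phi|\sigma|\Phi\rangle$ and $0<\epsilon\le1/2$, we test

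$$H_0:F\le1-\epsilon\quad\text{versus}\quad H_1:F>1-\epsilon. \tag{1}$$

A *design* consists of $m$ product filters, fixed before the experiment, and a rule for allocating a total time of at most $t$ among them. The rule may have any finite number of stages. The filter and the duration of each stage may depend on the earlier counts and on a random seed, so the two-stage method of [1] is included.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $T_m$ be the infimum of the times $t$ for which some design admits a test of (1) with risk probability at most $\alpha$ and with power at least $1-\beta$ at $\sigma=\Phi$.

### B. Anti-coincidence filters

We call $E$ an *anti-coincidence filter* if $\langle\Phi|E|\Phi\rangle=\operatorname{Tr}AB/d$ vanishes. In this case $AB=0$, so $E\le R_P:=(I-P)\otimes P^T$, where $P$ is the projection onto the range of $B$. The operator $R_P$ is itself an anti-coincidence filter, and

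$$\langle\!\langle X|R_P|X\rangle\!\rangle=\|(I-P)XP\|^2. \tag{2}$$

Thus $R_P$ misses the error $X$ exactly when $X$ maps the range of $P$ into itself. We define the optimal sensitivity

$$\nu_m(d):=\max_{P_i,\,w_i}\ \min_{X\in\mathcal T,\ \|X\|=1}\ \sum_{i=1}^m w_i\|(I-P_i)XP_i\|^2, \tag{3}$$

where the $P_i$ are orthogonal projections and $(w_i)$ is a probability vector describing the time allocation.

Let $T_m^{\rm ac}$ be defined as $T_m$, but with anti-coincidence filters only. As is shown in Appendix D,

$$T_m\le T_m^{\rm ac}=\frac{1}{\lambda\epsilon\,\nu_m(d)}\log\frac{1-\beta}{\alpha}, \tag{4}$$

where the right-hand side is infinite if $\nu_m(d)=0$.

If $P$ has rank $k$, then $R_P$ has rank $k(d-k)\le d^2/4$, while $\dim\mathcal T=d^2-1$. Counting dimensions and taking the trace give, respectively,

$$\nu_m(d)=0\ \text{ for } m\le3,\qquad \nu_m(d)\le\frac{d^2}{4(d^2-1)}<\frac13\ \text{ for all } m. \tag{5}$$

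## III. Limitation of four filters

Four filters can impose just enough linear conditions to detect every error. Our main result is that some error is nevertheless almost invisible to all four.

*For $d\ge3$ and any four orthogonal projections $P_1,\dots,P_4$ on $\mathbb C^d$, there is a traceless matrix $X$ with $\|X\|=1$ such that*

$$\|(I-P_i)XP_i\|\le\sin\frac{\pi}{2d}\qquad(i=1,2,3,4). \tag{6}$$

The proof is given in Appendix A and does not use the classification of quadruples. We replace the $P_i$ by non-orthogonal idempotents $Q_i$ with the same ranges and a scalar sum, and take the cosine and the sine of a multiple of $Q_1+Q_2-I$. These two matrices may be far from normal, and we have no control of their norms. However, the cosine tests the angle between two spaces of matrices, and the sine tests the angle between their orthogonal complements. The two angles are equal, so the unknown norms cancel.

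Since $X$ in (6) does not depend on the time allocation, we obtain

$$\nu_4(d)\le\sin^2\frac{\pi}{2d}\le\frac{\pi^2}{4d^2}. \tag{7}$$

## IV. Design I (four anti-coincidence filters)

We attain the order of (7) by four projections with a scalar sum, of the kind used in [12–14]. The relation between such quadruples and anticommutator versions of the spin algebra is known [18]. We use it to estimate the sensitivity.

Let $L_1,L_2,L_3$ be the spin-$j$ matrices on $\mathbb C^N$, $N=2j+1$, and let $\tau_1,\tau_2,\tau_3$ be the Pauli matrices. On $\mathbb C^N\otimes\mathbb C^2$, define

$$J_a:=L_a\otimes\tau_a,\qquad G_a:=e^{i\pi L_a}\otimes i\tau_a,\qquad P_s:=\frac1N\Big(jI-\sum_{a=1}^3s_aJ_a\Big), \tag{8}$$

where $s$ runs over the four vectors in $\{\pm1\}^3$ with $s_1s_2s_3=1$. We choose a subspace $V$ in one of two ways.

(a) For any $d$, take $N=2d$ and let $V$ be the common fixed space of $G_1,G_2,G_3$.

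(b) For odd $d$, take $N=d$ and let $V$ be the eigenspace of $G_3$ with the eigenvalue $i$.

Appendix B shows that $\dim V=d$, that the $P_s$ restrict to projections on $V$, and that the equal time allocation gives

$$\nu_4(d)\ge\frac{3}{4d^2}\ \text{ for all } d,\qquad \nu_4(d)\ge\frac1{d^2}\ \text{ for odd } d. \tag{9}$$

By (4) and (7), this design is within the factor $\pi^2/3$ of the fastest design with four anti-coincidence filters.

## V. Design II (five anti-coincidence filters)

For every sufficiently large $n$, there are unitaries $U_1,U_2$ on $\mathbb C^n$ and a unit vector $\phi$ such that

$$\|X\|^2\le4\big(\|[U_1,X]\|^2+\|[U_2,X]\|^2\big)\quad\text{for traceless } X, \tag{10}$$

$$\|X\xi\|\le\tfrac18\|X\|+255\,\|[U_1,X]\|\quad\text{for all } X \text{ and } \xi\in\{\phi,U_2\phi\}. \tag{11}$$

Random unitaries have both properties with high probability. The first is a consequence of Hastings' theorem on quantum expanders [19].

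Put $n=\lfloor d/2\rfloor$ and write $\mathbb C^d=\mathbb C^n\oplus\mathbb C^{d-n}$. The ranges of our five projections are the two summands and the graphs of three maps $\Gamma_0,\Gamma_1,\Gamma_2:\mathbb C^n\to\mathbb C^{d-n}$. For even $d$ we take $I,U_1,U_2$, which is the standard way of encoding matrices by subspaces [9]. For odd $d$ we take

$$\Gamma_0=\begin{pmatrix}I\\0\end{pmatrix},\qquad\Gamma_1=\begin{pmatrix}U_1\\0\end{pmatrix},\qquad\Gamma_2=\begin{pmatrix}U_2\\ \phi^*\end{pmatrix}.$$

The inequality (11) ensures that the extra dimension does not create a nearly invisible error. Appendix C shows that, with the equal time allocation, the sensitivity is bounded below independently of $d$. For the finitely many remaining dimensions we use Design I. Hence there is an absolute constant $c>0$ such that

$$\nu_5(d)\ge c\qquad\text{for all } d\ge3. \tag{12}$$

## VI. Design III (three partially transmitting filters)

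By (5), a test with three filters must use a filter that the target can pass. Take $U_1,U_2$ satisfying (10) with $n=d$. For the finitely many remaining $d$, take the clock and shift matrices. These commute jointly only with scalars, so they satisfy (10) with another constant.

Write $U_k=e^{4\pi iA_k}$ with $0\le A_k\le I/2$, and put $A_3=(I-A_1^2-A_2^2)^{1/2}$. Since $\sum_kA_k^2=I$,

$$\|X\|^2-\sum_{k=1}^3\operatorname{Tr}X^*A_kXA_k=\frac12\sum_{k=1}^3\|[A_k,X]\|^2 .$$

Comparing entries in an eigenbasis of $A_k$ gives $\|[U_k,X]\|\le4\pi\|[A_k,X]\|$ for $k=1,2$. Hence there is an absolute constant $g\in(0,1)$ such that

$$\sum_{k=1}^3A_k\otimes A_k^T\le I-g(I-\Phi), \tag{13}$$

and the left-hand side fixes $|\Phi\rangle$.

We use each filter $A_k\otimes A_k^T$ for the time $t/3$. The total count has the mean $M=\lambda t/3$ at the target, and a mean of at most $(1-g\epsilon)M$ under $H_0$. We reject $H_0$ when the count exceeds $(1-g\epsilon/2)M$. By Chebyshev's inequality, both error probabilities are at most $4/(g^2\epsilon^2M)$. Therefore

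$$\lambda T_3\le\frac{12}{g^2\epsilon^2\min\{\alpha,\beta\}}. \tag{14}$$

## VII. Comparison of the measurement times

Put $D_0:=(1-\beta)\log\frac{1-\beta}{\alpha}+\beta\log\frac{\beta}{1-\alpha}>0$. Appendix D gives the following lower bounds, valid for arbitrary product filters and adaptive time allocations:

$$\lambda T_3\ge\frac{D_0}{40\epsilon^2},\qquad\lambda T_4\ge\frac{D_0}{5\epsilon/d^2+5d\epsilon^2},\qquad\lambda T_m\ge\frac{D_0}{\epsilon}\ \text{ for all } m. \tag{15}$$

Combining these with (4), (5), (7), (9), (12), and (14), we obtain the following comparison for $d\ge3$ and $0<\epsilon\le1/2$. The symbol $\asymp$ means equality up to factors depending only on $\alpha$ and $\beta$.

**(i) Three filters:** $T_3^{\rm ac}=\infty$, and $\lambda T_3\asymp1/\epsilon^2$.

**(ii) Four filters:** $\lambda T_4^{\rm ac}\asymp d^2/\epsilon$. If $\epsilon\le d^{-3}$, then also $\lambda T_4\asymp d^2/\epsilon$.

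**(iii) Five or more filters:** $\lambda T_m^{\rm ac}\asymp\lambda T_m\asymp1/\epsilon$.

Some restriction on $\epsilon$ is necessary in the second part of (ii), because Design III is faster than Design I when $\epsilon\gg d^{-2}$. The lower bounds remain valid with dark counts, which the tester could simulate, and with an unknown flux, which only makes the task harder.

## VIII. Conclusion

We have determined how the number of anti-coincidence filters governs the time for testing a maximally entangled state with $d\ge3$, for a known flux and no dark count. Four filters make the test possible, at a cost of order $d^2$ that no choice of these filters or of the time allocation avoids. Five filters are as fast as any larger number, up to a constant factor. For arbitrary product filters the cost $d^2$ persists when $\epsilon\le d^{-3}$. The exact value of $\nu_4(d)$ and the order of $T_4$ for $\epsilon\gg d^{-3}$ are not determined here.

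## Appendix A: Proof of (6)

Let $V_i$ be the range of $P_i$, let $k_i=\dim V_i$, and put

$$\mathcal M_i:=\{X: XV_i\subset V_i\},\qquad\mathcal N_i:=\{X: X\mathbb C^d\subset V_i,\ XV_i=0\}.$$

The map $X\mapsto(I-P_i)XP_i$ is the orthogonal projection onto $\mathcal M_i^\perp$. This space consists of the adjoints of the elements of $\mathcal N_i$, and has dimension $k_i(d-k_i)$.

If $\bigcap_i\mathcal M_i$ contains a non-scalar matrix, its normalized traceless part satisfies (6). We therefore assume from now on that the quadruple is transitive: $\bigcap_i\mathcal M_i=\mathbb CI$. Taking orthogonal complements and adjoints, we get

$$\mathcal N_1+\mathcal N_2+\mathcal N_3+\mathcal N_4=\mathcal T. \tag{A1}$$

The integer $\rho:=\sum_ik_i-2d$ is the defect of [10]. The first lemma can be read off from Brenner's list [9, 11], but we include a direct proof.

**Lemma 1.** *We have $\sum_ik_i(d-k_i)=d^2-1$, and $\rho$ is coprime to $d$.*

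*Proof.* Put $q=\sum_i(k_i-d/2)^2$, so that $\sum_ik_i(d-k_i)=d^2-q$. By (A1), $q\le1$.

Let $d=2n$, so $n\ge2$ and $q\in\{0,1\}$. Suppose that $q=0$, that is, all $k_i=n$. Transitivity means that a linear map depending continuously on the $P_i$ is injective on $\mathcal T$, so it survives small perturbations. We may thus assume that the $V_i$ are pairwise complementary. Then $\mathbb C^d=V_1\oplus V_2$, and $V_3,V_4$ are the graphs of invertible maps $\Gamma,\Gamma':V_1\to V_2$. Since $n\ge2$, some non-scalar $Y$ commutes with $\Gamma^{-1}\Gamma'$. The matrix $Y\oplus\Gamma Y\Gamma^{-1}$ preserves all four subspaces, which is a contradiction. Hence $q=1$ and $\rho=\pm1$.

Let $d=2n+1$. Each term of $q$ is at least $1/4$, so $q=1$, $k_i\in\{n,n+1\}$, and $|\rho|\le2$. If $\rho=0$, we may number the subspaces so that $k_1=k_2=n$ and $k_3=k_4=n+1$. Then there are nonzero vectors $u\in V_3\cap V_4$ and $v\perp V_1+V_2$. The matrix $uv^*$ preserves all four subspaces, which is a contradiction. Hence $\rho\in\{\pm1,\pm2\}$. ∎

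Put $\mathcal M:=\mathcal M_1\cap\mathcal M_2$, $\mathcal M':=\mathcal M_3\cap\mathcal M_4$, and $\theta:=\pi/d$.

**Lemma 2.** *There are traceless matrices $C$ and $S$, not both zero, such that, with*

$$C':=C\cos\theta+S\sin\theta,\qquad S':=S\cos\theta-C\sin\theta,$$

*we have $C\in\mathcal M$, $C'\in\mathcal M'$, $S^*\in\mathcal M^\perp$, and $S'^*\in\mathcal M'^\perp$.*

*Proof.* Put $h=\rho/d$. The matrix $(2+h)I-\sum_iP_i$ is traceless, so by (A1) it equals $\sum_iN_i$ with $N_i\in\mathcal N_i$. Then $Q_i:=P_i+N_i$ is an idempotent with range $V_i$, and $\sum_iQ_i=(2+h)I$. This step is a special case of the lifting of quiver representations in [20].

Let $K:=Q_1+Q_2-I$. Direct multiplication gives

$$KQ_1=Q_2Q_1=Q_2K,\qquad KQ_2=Q_1Q_2=Q_1K.$$

Thus $K^2$ commutes with $Q_1$ and $Q_2$. So does $f(K)$ for every even entire function $f$, and hence $f(K)\in\mathcal M$.

The same identities give $Q_iKQ_i=Q_iK^2$ for $i=1,2$. Therefore

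$$\sum_{i=1}^2Q_iK(I-Q_i)=(K+I)(K-K^2)=K-K^3.$$

Every matrix of the form $Q_iY(I-Q_i)$ belongs to $\mathcal N_i$. Multiplying by $f(K)$, we find that $f(K)(K-K^3)\in\mathcal N_1+\mathcal N_2$.

For an integer $r$, both $\cos(\pi rx)$ and $\sin(\pi rx)/(x-x^3)$ are even entire functions. Hence

$$C:=\cos(\pi rK)\in\mathcal M,\qquad S:=\sin(\pi rK)\in\mathcal N_1+\mathcal N_2.$$

The same argument applies to $Q_3+Q_4-I=hI-K$, and gives

$$\cos\big(\pi r(K-hI)\big)\in\mathcal M',\qquad\sin\big(\pi r(K-hI)\big)\in\mathcal N_3+\mathcal N_4.$$

By Lemma 1, we can choose $r$ with $r\rho\equiv1\pmod d$. Then $\pi rh\equiv\theta\pmod\pi$, so the last two matrices are $\pm C'$ and $\pm S'$. This proves the four inclusions.

The matrices $S$ and $S'$ are traceless because each $\mathcal N_i$ lies in $\mathcal T$. Since $\sin\theta\ne0$, $C$ is traceless too. Finally, $C^2+S^2=I$, so $C$ and $S$ are not both zero. ∎

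We now work in the Hilbert space $\mathcal T$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto its subspaces $\mathcal M^\perp$ and $\mathcal M'^\perp$. By transitivity, their kernels intersect trivially and their ranges span $\mathcal T$. By Lemma 1, the sum of their ranks is at most $d^2-1$, so their ranges also intersect trivially.

By Jordan's lemma on pairs of projections, $\mathcal T$ is an orthogonal sum of lines and planes invariant under $\Pi$ and $\Pi'$. On each line, one projection is $0$ and the other is $1$, by the preceding paragraph. On each plane both have rank one, and the angle $\varphi\in(0,\pi/2)$ between their ranges equals the angle between their kernels. Consequently $\Pi\Pi'$ and $(1-\Pi)(1-\Pi')$ have the same operator norm $\gamma$. It is the largest value of $\cos\varphi$, or $0$ if there is no plane.

By Lemma 2, $C$ and $C'$ lie in the two kernels, and $S^*$ and $S'^*$ lie in the two ranges. Hence

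$$|\langle C,C'\rangle|\le\gamma\|C\|\|C'\|,\qquad|\langle S,S'\rangle|=|\langle S^*,S'^*\rangle|\le\gamma\|S\|\|S'\|.$$

Put $\Lambda:=\|C\|^2+\|S\|^2=\|C'\|^2+\|S'\|^2>0$. The definitions of $C'$ and $S'$ and the Schwarz inequality give

$$\Lambda\cos\theta=\operatorname{Re}\big(\langle C,C'\rangle+\langle S,S'\rangle\big)\le\gamma\Lambda.$$

Thus $\gamma\ge\cos\theta>0$, and some plane has $\varphi\le\pi/d$. In this plane, take a unit vector $X$ bisecting the angle between the two kernels. Then

$$\|\Pi X\|=\|\Pi'X\|=\sin\frac\varphi2\le\sin\frac\pi{2d}.$$

Each $\mathcal M_i^\perp$ is contained in $\mathcal M^\perp$ or in $\mathcal M'^\perp$, so (6) follows. ∎

## Appendix B: Proof of (9)

From $[L_1,L_2]=iL_3$ we get $J_1J_2+J_2J_1=-J_3$, and likewise for cyclic permutations. Also $\sum_aJ_a^2=j(j+1)I$. Hence $Z_s=\sum_as_aJ_a$ satisfies $Z_s^2=j(j+1)I-Z_s$. Its eigenvalues lie in $\{j,-j-1\}$, so $P_s$ is an orthogonal projection. Moreover, $\sum_sP_s=(4j/N)I$.

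For any projection $P$,

$$2\|(I-P)XP\|^2=\|[P,X]\|^2+\operatorname{Tr}P(X^*X-XX^*).$$

For $P=P_s$, the last term sums to zero over $s$. Using $\sum_ss_as_b=4\delta_{ab}$, we obtain

$$\frac14\sum_s\|(I-P_s)XP_s\|^2=\frac1{2N^2}\sum_a\|[J_a,X]\|^2. \tag{B1}$$

Conjugation by $e^{i\pi L_b}$ fixes $L_b$ and changes the sign of the other two $L_a$. Conjugation by $\tau_b$ acts in the same way on the $\tau_a$. Thus every $G_b$ commutes with every $J_a$, and $V$ is invariant under the $P_s$.

Put $G_0=I$. Every matrix on $\mathbb C^N\otimes\mathbb C^2$ has the expansion

$$X=\sum_{b=0}^3(X_b\otimes I)G_b,\qquad X_b=\tfrac12\operatorname{Tr}_{\mathbb C^2}(XG_b^*),$$

and then $[J_a,X]=\sum_b([L_a,X_b]\otimes\tau_a)G_b$. In both sums the four terms are orthogonal, because their second tensor factors are. Therefore

$$\|X\|^2=2\sum_b\|X_b\|^2,\qquad\sum_a\|[J_a,X]\|^2=2\sum_b\sum_a\|[L_a,X_b]\|^2. \tag{B2}$$

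By the addition of two spins $j$, the quadratic form $Y\mapsto\sum_a\|[L_a,Y]\|^2$ has the eigenvalues $\ell(\ell+1)$, $\ell=0,\dots,2j$. The eigenspace for $\ell=0$ is $\mathbb CI$, and that for $\ell=1$ is spanned by $L_1,L_2,L_3$.

The operator $G_a$ represents $i\tau_a\in SU(2)$ in the tensor product of the spins $j$ and $1/2$, where $-I\in SU(2)$ acts as $(-1)^N$. Note that $\operatorname{Tr}G_a=0$ for $a=1,2,3$. Let $X$ be a traceless matrix on $V$, extended by zero on $V^\perp$.

(a) If $N=2d$, then $G_0,\dots,G_3$ form a group, and $\dim V=\frac14\sum_b\operatorname{Tr}G_b=d$. Since $G_bX=XG_b=X$, all the $X_b$ equal $\frac12\operatorname{Tr}_{\mathbb C^2}X$. This matrix is traceless and invariant under conjugation by each $e^{i\pi L_a}$, so it is orthogonal to $I,L_1,L_2,L_3$. Only $\ell\ge2$ occurs, and (B2) gives $\sum_a\|[J_a,X]\|^2\ge6\|X\|^2$. Hence (B1) is at least $3\|X\|^2/(4d^2)$.

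(b) If $N=d$ is odd, then $G_1,G_2,G_3$ anticommute and have the square $-I$. Thus $\dim V=d$, and $G_1,G_2$ interchange $V$ and $V^\perp$. It follows that $\operatorname{Tr}XG_b^*=0$ for all $b$, so only $\ell\ge1$ occurs. By (B2), (B1) is at least $\|X\|^2/d^2$. ∎

## Appendix C: Proof of (10), (11), and (12)

Let $U_1,U_2$ be independent Haar unitaries on $\mathbb C^n$, and let $\phi$ be a fixed unit vector. Hastings [19] proved that the norm of the map

$$\mathcal E(X)=\frac14\sum_{k=1}^2(U_kXU_k^*+U_k^*XU_k)$$

on the Hilbert space of traceless matrices tends to $\sqrt3/2$ in probability as $n\to\infty$. We have $\sum_k\|[U_k,X]\|^2=4\langle X,X-\mathcal E(X)\rangle$ and $4-2\sqrt3>1/4$. Hence (10) holds with probability tending to one.

Each $\xi\in\{\phi,U_2\phi\}$ is independent of $U_1$. Unitary invariance and the identity $\mathbb E|\operatorname{Tr}U_1^k|^2=\min\{k,n\}$ [21] give, for $k\ge1$,

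$$\mathbb E|\xi^*U_1^k\xi|^2=\frac{n+\min\{k,n\}}{n(n+1)}\le\frac2{n+1}.$$

So, with probability tending to one, the Gram matrix of the vectors $U_1^k\xi$, $0\le k\le255$, has operator norm at most $4$. Then every $X$ satisfies $\sum_k\|XU_1^k\xi\|^2\le4\|X\|^2$, and one of these $k$ has $\|XU_1^k\xi\|\le\|X\|/8$. Since $\|X\xi\|\le\|XU_1^k\xi\|+k\|[U_1,X]\|$, we obtain (11).

To prove (12), let $P_1,\dots,P_5$ be the projections of Design II. For a matrix

$$Z=\begin{pmatrix}X&Z_{12}\\Z_{21}&Y\end{pmatrix}\quad\text{on }\mathbb C^n\oplus\mathbb C^{d-n},$$

put $\eta:=\max_i\|(I-P_i)ZP_i\|$. Adding a scalar to $Z$ does not change $\eta$, and the traceless part of $Z$ has norm at most $\|Z\|$. Hence it suffices to show that $\|Z\|=O(\eta)$ whenever $\operatorname{Tr}X=0$, with an absolute implied constant.

The two summands give $\|Z_{12}\|,\|Z_{21}\|\le\eta$. Next, consider

$$\begin{pmatrix}-\Gamma_k&I\end{pmatrix}Z\begin{pmatrix}I\\ \Gamma_k\end{pmatrix}=Y\Gamma_k-\Gamma_kX+Z_{21}-\Gamma_kZ_{12}\Gamma_k.$$

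The left factor vanishes on the graph of $\Gamma_k$, and the right factor maps into it. Both have operator norm at most $\sqrt3$, because $\Gamma_k^*\Gamma_k\le2I$. The product thus has norm at most $3\eta$, and

$$\|Y\Gamma_k-\Gamma_kX\|\le6\eta\qquad(k=0,1,2). \tag{C1}$$

For odd $d$, write $Y=\begin{pmatrix}Y_0&u\\v^*&y\end{pmatrix}$. The case $k=0$ of (C1) gives $\|Y_0-X\|,\|v\|\le6\eta$. The cases $k=1,2$ then give

$$\|[X,U_1]\|\le12\eta,\qquad\|[X,U_2]+u\phi^*\|\le12\eta,\qquad|y|\le\|X\|+12\eta.$$

Applying $[X,U_2]+u\phi^*$ to $\phi$ and using (11), we find

$$\|u\|\le12\eta+\|XU_2\phi\|+\|X\phi\|\le\tfrac14\|X\|+O(\eta).$$

By (10),

$$\|X\|\le2\|[X,U_1]\|+2\|[X,U_2]\|\le48\eta+2\|u\|\le\tfrac12\|X\|+O(\eta).$$

Thus $\|X\|=O(\eta)$, and so every block of $Z$ is $O(\eta)$. For even $d$ the same argument applies with $u$, $v$, and $y$ absent. ∎

## Appendix D: Proof of (4) and (15)

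We first prove (4). An optimizer of (3) satisfies $\sum_iw_iR_{P_i}\ge\nu_m(d)(I-\Phi)$. Use $R_{P_i}$ for the time $w_it$. If no count occurs, reject $H_0$ with probability $1-\beta$, and otherwise do not reject it. The power at $\Phi$ is $1-\beta$, and the risk probability is at most $(1-\beta)e^{-\lambda t\epsilon\nu_m(d)}$.

Conversely, take any design with anti-coincidence filters $E_i\le R_{P_i}$. For a given seed, let $t_i$ be the time spent on $E_i$ and $\chi$ the probability of rejection when no count occurs. The power at $\Phi$ is $p=\mathbb E\chi\ge1-\beta$. The numbers $\bar t_i=\mathbb E[\chi t_i]/p$ sum to at most $t$. By (3), some unit vector $X\in\mathcal T$ satisfies $\sum_i\bar t_ir_i\le t\nu_m(d)$, where $r_i=\|(I-P_i)XP_i\|^2$. The state $(1-\epsilon)\Phi+\epsilon|X\rangle\!\rangle\langle\!\langle X|$ belongs to $H_0$, so Jensen's inequality gives

$$\alpha\ge\mathbb E\big[\chi e^{-\lambda\epsilon\sum_it_ir_i}\big]\ge(1-\beta)e^{-\lambda t\epsilon\nu_m(d)}.$$

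This proves (4). For (15), we compare a general filter with an anti-coincidence filter.

**Lemma 3.** *Let $E=A\otimes B^T$ be a product filter, $a=\langle\Phi|E|\Phi\rangle$, and $\mu\ge1$. There is a projection $P$ such that*

$$\operatorname{Tr}E\omega\le2\operatorname{Tr}R_P\,\omega+3\sqrt{\mu a}$$

*for every state $\omega$ whose reduced state on the first system is at most $\mu I/d$.*

*Proof.* The case $a=0$ was treated in Section II B. Otherwise, put $\zeta=\sqrt{\mu a}$, and let $P$ be the spectral projection of $B$ for the eigenvalues greater than $\zeta$. Then $\zeta P\le B\le P+\zeta I$, so $\operatorname{Tr}PAP\le da/\zeta$. Since $A\le2(I-P)+2PAP$, we have

$$E\le2R_P+2PAP\otimes I+\zeta I.$$

In the state $\omega$, the last two terms have expectation at most $2\mu a/\zeta+\zeta=3\zeta$. ∎

The divergence between the Poisson distributions with means $\lambda ta$ and $\lambda ta'$ is $\lambda t\,\Delta(a,a')$, where $\Delta(a,a'):=a\log(a/a')-a+a'$.

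**Lemma 4.** *Let $a,b\in[0,1]$ and $a'=(1-\epsilon)a+\epsilon b$. Then $\Delta(a,a')\le\epsilon$. If $b\le2r+3\sqrt{\mu a}$ with $r\ge0$ and $\mu\ge1$, then also*

$$\Delta(a,a')\le2\epsilon r+5\mu\epsilon^2.$$

*Proof.* If $a=0$, then $\Delta=\epsilon b$, and both claims hold. If $a>0$ and $b\le a$, then $\Delta\le(a-a')^2/a'\le2\epsilon^2\le\epsilon$, and again both hold.

Let $b>a>0$. For $z\ge a$, we have $0\le\partial_z\Delta(a,z)\le\min\{1,(z-a)/a\}$. This gives $\Delta\le a'-a\le\epsilon$. It also gives $\Delta(a,a+x+y)\le x^2/(2a)+y$ for $x,y\ge0$. Taking $x=3\epsilon\sqrt{\mu a}$ and $y=2\epsilon r$, we have $a'\le a+x+y$, and the second claim follows. ∎

We now use the standard information bound for sequential designs [22]. Take a design with filters $E_i$ and total time $t$ that meets the requirements on $\alpha$ and $\beta$. Let $\omega$ be a state orthogonal to $\Phi$. Then $\sigma=(1-\epsilon)\Phi+\epsilon\omega$ belongs to $H_0$. Put $a_i=\operatorname{Tr}E_i\Phi$ and $a_i'=\operatorname{Tr}E_i\sigma$.

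By the chain rule over the stages, the divergence of the record under $\Phi$ from that under $\sigma$ is at most $\lambda t\max_i\Delta(a_i,a_i')$. By monotonicity under the final decision, it is at least $D_0$. Hence

$$\lambda t\max_i\Delta(a_i,a_i')\ge D_0. \tag{D1}$$

The first claim of Lemma 4 now gives $\lambda T_m\ge D_0/\epsilon$.

For $m=3$, choose $P_1,P_2,P_3$ by Lemma 3 with $\mu=8$. The vectors orthogonal to $|\Phi\rangle$ and annihilated by all three $R_{P_i}$ form a space of dimension at least $d^2/4-1\ge d^2/8$. Let $\omega$ be the completely mixed state on this space. Then $\omega\le8I/d^2$, so its reduced state is at most $8I/d$. Lemma 4 with $r=0$ gives $\Delta(a_i,a_i')\le40\epsilon^2$.

For $m=4$, choose $P_1,\dots,P_4$ by Lemma 3 with $\mu=d$, for which the condition on the reduced state always holds. Let $\omega=|X\rangle\!\rangle\langle\!\langle X|$ with $X$ from (6). Lemma 4 with $r=\pi^2/(4d^2)$ gives $\Delta(a_i,a_i')\le5\epsilon/d^2+5d\epsilon^2$.

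Substituting these two estimates into (D1) completes the proof of (15). ∎
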